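\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Optimal Strategy Revision in Strongly Contractive\\
Population Games: A Short Lyapunov Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the two theorems of
Barreiro-Gomez and Park on strategy revision in Population Games (PG). The
first identifies the protocol that is optimal for an agent who takes the
population trajectory as given, and it follows by completing a square. The
second concerns strongly contractive games with an interior Nash equilibrium
and smooth revision weights, and states that the population state at the
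middle of a long horizon approaches the equilibrium. We prove it with one
Lyapunov function and two applications of the Cauchy-Schwarz inequality. No
stationary solution, a priori bound on the value function, or reverse Gronwall
inequality is needed. The argument also gives more. If the game is strongly
contractive, and the weights are continuous on the simplex and positive at the
equilibrium, then along every solution the squared distance to the equilibrium
is at most a constant divided by the elapsed time. This holds up to the
terminal time, uniformly in the horizon, and also for boundary equilibria.
\end{abstract}

\section{Introduction}

Population games (PG) model strategic interaction among many small agents and
are a common design tool in distributed control \cite{Sandholm,Quijano}. In the
associated evolutionary dynamics (ED), agents react to current payoffs. In mean
field games (MFG) \cite{LL,HMC}, they plan over a time horizon, and an
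equilibrium is described by a backward Hamilton-Jacobi (HJ) equation coupled to
a forward Fokker-Planck (FP) equation.

Barreiro-Gomez and Park \cite{BP} joined the two models through the
finite-state MFG theory of Gomes, Mohr, and Souza \cite{GMS}. Under a quadratic
revision cost, they showed that the optimal protocol is a pairwise comparison
rule applied to the value vector $v$ \cite[Theorem~1]{BP}. For strongly
contractive games with an interior Nash equilibrium $x^*$ and smooth revision
weights, they then showed that the population state satisfies $x(T/2)\to x^*$
as the terminal time $T$ grows \cite[Theorem~2]{BP}.

Their convergence proof, the only one we know of, adapts
\cite[Theorem~3]{GMS}. It compares the solution with a stationary solution,
integrates the Lasry-Lions duality inequality over windows centered at $T/2$,
and derives a reverse Gronwall inequality in the window width. An a priori
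bound on $v$ then gives an $O(T^3)$ estimate on the largest window. Finally, a
time with small error is selected, and the smallness is carried to $T/2$ by
continuous dependence on initial data. For diffusions on the torus, the
long-time estimates of Cardaliaguet and Porretta \cite{CP} likewise use duality
together with a priori bounds on the value function. H\"ofer \cite{Hofer} gives
a short Lyapunov proof of convergence for discounted MFG on the torus, but his
functional requires a potential, which contractive games need not have.

We work with the function $E=(x^*-x)^\top v$. Up to sign, this is the duality
pairing of \cite{LL}, and its derivative is also estimated in \cite{GMS,BP}.
That a monotone terminal payoff fixes the sign of such a pairing is familiar
from the uniqueness argument of \cite{LL}. Our observation is that, in the
model of \cite{BP}, this makes $E$ a nonnegative Lyapunov function whose
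dissipation controls both $E^2$ and the speed of the population near $x^*$. The
first bound forces $E$ to decay regardless of its initial value, and the second
converts this decay into convergence of $x$. The shortcut uses the fact that
the terminal and running payoffs coincide, which is not assumed in
\cite{GMS,CP}.

Our contributions are the following. $i)$ We prove \cite[Theorem~1]{BP} from a
single identity, without importing MFG theory. This is the classical
verification argument (cf.\ \cite[Theorem~1]{GMS}) written out for a quadratic
cost, and we claim no new idea in it. $ii)$ We prove \cite[Theorem~2]{BP} by
the Lyapunov argument above, which is the main simplification. The proof gives
a rate, and it replaces interiority of $x^*$ by positivity of the weights at
$x^*$. $iii)$ For strongly contractive games, we deduce rates for the Smith
model and for interior solutions of the replicator and projection models.

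We fix the model in \S\ref{sec:prelim}, state the results in \S\ref{sec:main},
treat two examples in \S\ref{sec:examples}, and conclude in
\S\ref{sec:conclusions}. The appendix completes the proofs.

\section{Preliminaries and Problem Statement}
\label{sec:prelim}

\subsection{Population Games and the Revision Problem}

Let $\mathbb S=\{1,\dots,n\}$, $n\ge2$, be the strategy set, let
$\Delta\subset\mathbb R^n$ be the probability simplex, and let
$e_1,\dots,e_n$ be its vertices. The norm $\|\cdot\|$ is Euclidean, so
$\Delta$ has diameter $\sqrt2$. We write $[a]_+=\max(a,0)$, and
$\sum_{i\ne j}$ runs over all ordered pairs of distinct strategies. A game is a
continuous map $F:\Delta\to\mathbb R^n$.

\begin{definition}
A state $x^*\in\Delta$ is a \textit{Nash equilibrium} of $F$ if it is supported
on the strategies that maximize $F_i(x^*)$, or equivalently, if
\begin{equation}\label{eq:NE}
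(x^*-x)^\top F(x^*)\ge0,\quad\forall x\in\Delta .
\end{equation}
The game is \textit{strongly contractive} with constant $\epsilon>0$ if, for
all $x,y\in\Delta$,
\begin{equation}\label{eq:SC}
(F(x)-F(y))^\top(x-y)\le-\epsilon\|x-y\|^2 .
\end{equation}
\end{definition}

The cost of switching from $i$ to $j\ne i$ is set by a \textit{weight}
$q_{ij}$. The weights are continuous and positive on a set $\mathcal D$ with
$\mathrm{int}(\Delta)\subseteq\mathcal D\subseteq\Delta$. When they are defined
and continuous on all of $\Delta$, we take $\mathcal D$ to be the set where all
of them are positive. In particular, they may vanish on the boundary.

A reference agent faces a continuous population trajectory
$x:[t_0,T]\to\mathcal D$, which it cannot influence. It chooses
square-integrable switching rates $\alpha_{ij}(t)\ge0$, $i\ne j$. The law
$y(t)\in\Delta$ of its strategy then obeys
\begin{equation}\label{eq:law}
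\dot y=\sum_{i\ne j}y_i\alpha_{ij}\,(e_j-e_i).
\end{equation}
If the agent plays $k$ at time $\tau$, then $y(\tau)=e_k$ and its expected
payoff is
\begin{multline}\label{eq:payoff}
P_k(\tau,\alpha)=\int_\tau^T\Big(y^\top F(x)
-\frac12\sum_{i\ne j}y_iq_{ij}(x)\alpha_{ij}^2\Big)\,\mathrm dt\\
+y(T)^\top F(x(T)).
\end{multline}
This is the objective of \cite{BP}, with the expectation expressed through $y$.

\textbf{Main Problem:} Find the rates that maximize $P_k(t_0,\cdot)$ for every
$k\in\mathbb S$. Then determine the behavior of $x$ over long horizons when the
whole population uses these rates, that is, when $x$ itself satisfies
\eqref{eq:law}.

\subsection{The Finite-State Mean Field Game System}

For a trajectory $v(t)\in\mathbb R^n$, define the protocol
\begin{equation}\label{eq:rho}
\rho_{ij}(t)=\frac{[v_j(t)-v_i(t)]_+}{q_{ij}(x(t))},\quad i\ne j .
\end{equation}
From now on, $q_{ij}$ in a formula along a trajectory stands for
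$q_{ij}(x(t))$. The HJ equation of \cite{BP} is
\begin{equation}\label{eq:HJ}
\begin{aligned}
\dot v_i&=-\frac12\sum_{j\in\mathbb S\setminus\{i\}}q_{ij}\rho_{ij}^2-F_i(x),
\quad i\in\mathbb S,\\
v(T)&=F(x(T)),
\end{aligned}
\end{equation}
and the FP equation is
\begin{equation}\label{eq:FP}
\dot x=\sum_{i\ne j}x_i\rho_{ij}\,(e_j-e_i),\qquad x(t_0)=x_0 .
\end{equation}
Our $v(t)$ is written $v(t,x(t))$ or $p(t)$ in \cite{BP}. A \textit{solution}
is a $C^1$ pair $(x,v):[t_0,T]\to\mathcal D\times\mathbb R^n$ satisfying
\eqref{eq:HJ} and \eqref{eq:FP}. The condition $x(t)\in\mathcal D$ ensures that
\eqref{eq:rho} is defined. It covers both settings treated in
\cite[Appendix~A]{BP}, namely constant weights and interior trajectories.

\section{Optimality and Convergence of the Revision Protocol}
\label{sec:main}

Our first theorem is \cite[Theorem~1]{BP}. It is proved in
Appendix~\ref{app:optimal}.

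\begin{theorem}\label{thm:optimal}
Let $x:[t_0,T]\to\mathcal D$ be continuous. Then \eqref{eq:HJ} has exactly one
solution $v$ on $[t_0,T]$, and the protocol \eqref{eq:rho} satisfies
\[
v_k(\tau)=P_k(\tau,\rho)=\max_\alpha P_k(\tau,\alpha)
\]
for all $k\in\mathbb S$ and $\tau\in[t_0,T]$. Any $\alpha$ that maximizes
$P_k(t_0,\cdot)$ for every $k$ equals $\rho$ almost everywhere. Consequently,
$x$ is generated from $x_0$ by rates that are optimal against $x$ if and only
if \eqref{eq:FP} holds. \hfill$\square$
\end{theorem}

\begin{remark}\label{rem:existence}
The estimates below hold for every solution of the coupled system, so they use
neither existence nor uniqueness. When $\mathcal D=\Delta$, existence follows
as in \cite[Proposition~4]{GMS}. Send $x\in C([t_0,T],\Delta)$ to the solution
of \eqref{eq:law} with $\alpha=\rho$ and $y(t_0)=x_0$. By \eqref{eq:vbound}
below, $v$ and $\rho$ are bounded independently of $x$. The map is therefore
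continuous and has a uniformly Lipschitz image, so Schauder's theorem gives a
fixed point. \hfill$\square$
\end{remark}

\subsection{Conventional ED Models}
\label{sec:models}

As noted in \cite[Corollary~1]{BP}, three choices of weights turn
\eqref{eq:FP} into classical ED driven by $v$:

$i)$ \textit{Smith model:} $q_{ij}=1$, with $\mathcal D=\Delta$.

$ii)$ \textit{Replicator model:} $q_{ij}=1/x_j$, with
$\mathcal D=\mathrm{int}(\Delta)$. Since $[a]_+-[-a]_+=a$, equation
\eqref{eq:FP} becomes
\begin{equation}\label{eq:replicator}
\dot x_i=x_i(v_i-x^\top v).
\end{equation}

$iii)$ \textit{Projection model:} $q_{ij}=x_i$, with
$\mathcal D=\mathrm{int}(\Delta)$.

\subsection{Positive Correlation, a Lyapunov Function, and Convergence}

Given a solution and a Nash equilibrium $x^*$, set
\[
d=\|x-x^*\|,\qquad E=(x^*-x)^\top v,\qquad K=v^\top\dot x .
\]
Thus $E$ is the value that an agent would gain if its current strategy were
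drawn from $x^*$ instead of $x$. By \eqref{eq:rho} and \eqref{eq:FP},
\begin{equation}\label{eq:K}
K=\sum_{i\ne j}x_i\rho_{ij}(v_j-v_i)=\sum_{i\ne j}x_iq_{ij}\rho_{ij}^2\ge0,
\end{equation}
which is the positive correlation formula of \cite[Proposition~1]{BP}.

\begin{proposition}\label{prop:lyapunov}
If $F$ satisfies \eqref{eq:SC}, then along every solution
\begin{equation}\label{eq:dissipation}
-\dot E\ge\tfrac12K+\epsilon d^2,\qquad E(T)\ge\epsilon\,d(T)^2 .
\end{equation}
In particular, $E$ is nonincreasing and nonnegative. \hfill$\square$
\end{proposition}

\begin{IEEEproof}
By \eqref{eq:NE} and \eqref{eq:SC}, we have
$(x^*-x)^\top F(x)\ge\epsilon d^2$. At time $T$, the left side equals $E(T)$.
Moreover, $-\dot E=K-(x^*-x)^\top\dot v$, so \eqref{eq:HJ} and \eqref{eq:K}
give
\begin{equation}\label{eq:Edot}
-\dot E=\frac12K+\frac12\sum_{i\ne j}x_i^*q_{ij}\rho_{ij}^2
+(x^*-x)^\top F(x).
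\end{equation}
The middle term is nonnegative.
\end{IEEEproof}

The convergence theorem is deduced from this proposition in
Appendix~\ref{app:convergence}.

\begin{theorem}\label{thm:convergence}
Let $F$ satisfy \eqref{eq:SC}, and let $x^*$ be its Nash equilibrium. Suppose
that the weights $q_{ij}$, $i\ne j$, are continuous on $\Delta$ and positive at
$x^*$. Then there is a constant $C$, depending only on $\epsilon$, $x^*$, and
the weights, such that every solution, for any $T>t_0$ and any initial state,
satisfies
\begin{equation}\label{eq:rate}
\|x(t)-x^*\|^2\le\frac{C}{t-t_0},\quad\forall t\in(t_0,T].
\end{equation}
In particular, $\|x(T/2)-x^*\|\to0$ as $T\to\infty$. \hfill$\square$
\end{theorem}

Weights are always positive on $\mathrm{int}(\Delta)$, so positivity at $x^*$
is automatic for an interior equilibrium. Hence
Theorem~\ref{thm:convergence} contains \cite[Theorem~2]{BP}, including the case
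of weights that vanish on the boundary. The next two corollaries are
by-products of the proof and are established in
Appendix~\ref{app:corollaries}.

\begin{corollary}\label{cor:exponential}
Under the assumptions of Theorem~\ref{thm:convergence}, suppose that $x^*$ is
interior. Let $m=\min_ix_i^*$, let $\bar q$ be the largest value of the weights
on $\Delta$, and let $\lambda=\sqrt{2\epsilon m/(n\bar q)}$. Then, with $C$ as
in the proof of that theorem,
\[
\|x(t)-x^*\|^2\le Ce^{-\lambda(t-t_0-1)}
\]
whenever $t_0+1\le t\le T$. \hfill$\square$
\end{corollary}

\begin{corollary}\label{cor:models}
Let $F$ satisfy \eqref{eq:SC}, with Nash equilibrium $x^*$ anywhere in
$\Delta$. Then \eqref{eq:rate} holds for

$i)$ every solution of the Smith model, with
$C=\max\{2/\epsilon,\,4\sqrt{(n-1)/\epsilon}\}$;

$ii)$ every interior solution of the replicator model, with $C$ depending only
on $\epsilon$, $x^*$, and $x_0$;

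$iii)$ every interior solution of the projection model, with
$C=\max\{2/\epsilon,\,4\sqrt{n(n-1)/\epsilon}\}$. \hfill$\square$
\end{corollary}

\section{Illustrative Examples}
\label{sec:examples}

Both examples use $q_{ij}=1$, so solutions exist for every horizon by
Remark~\ref{rem:existence}.

\paragraph*{Congestion game}
The six-strategy example of \cite{BP} is $F(x)=-(2.5I+B+B')x$. Here $B$ is the
adjacency matrix of the two paths $1$--$2$--$3$ and $4$--$5$--$6$, and the only
nonzero entries of $B'$ are $B'_{25}=B'_{52}=0.5$. These matrices have spectral
norms $\sqrt2$ and $0.5$, so \eqref{eq:SC} holds with
$\epsilon=1/2<2-\sqrt2$. Corollary~\ref{cor:models} gives
$\|x(t)-x^*\|^2\le4\sqrt{10}/(t-t_0)$ for every horizon and initial state.

\paragraph*{A boundary equilibrium}
Let $n=2$ and $F(x)=(0,-x_2)$. Then \eqref{eq:SC} holds with $\epsilon=1/2$,
and $x^*=(1,0)$. This game is covered by Theorem~\ref{thm:convergence} but not
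by \cite[Theorem~2]{BP}. We show that its convergence is not exponential.

Put $z=x_2$ and $u=v_1-v_2$, and assume $z(t_0)>0$. Since
$\dot z\ge-z[u]_+$, the function $z$ stays positive.
Proposition~\ref{prop:lyapunov} gives $zu=E\ge0$, so $u\ge0$ and the system
reduces to
\[
\dot z=-zu,\qquad\dot u=\tfrac12u^2-z,\qquad u(T)=z(T).
\]
The function $w=\frac12u^2-z$ satisfies $\dot w=uw+zu\ge uw$ and $w(T)<0$, so
$w<0$ on $[t_0,T]$. Hence $\dot z\ge-\sqrt2\,z^{3/2}$, which integrates to
\[
z(t)\ge\Big(z(t_0)^{-1/2}+\frac{t-t_0}{\sqrt2}\Big)^{-2}
\]
for every horizon. Interiority therefore cannot be dropped from
Corollary~\ref{cor:exponential}, whatever positive rate replaces $\lambda$.

\section{Conclusions}
\label{sec:conclusions}

The optimality of the protocol of \cite{BP} follows by completing a square. Its
convergence in strongly contractive games, for continuous weights that are
positive at the equilibrium, follows from a scalar differential inequality for
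$(x^*-x)^\top v$.

We do not claim that the exponent in \eqref{eq:rate} is sharp for boundary
equilibria. The passage from $E$ to the population state also needs
$\epsilon>0$. Games that are contractive but not strongly so, such as the
Rock-Paper-Scissors game simulated in \cite{BP}, thus lie outside both our
theorem and \cite[Theorem~2]{BP}.

\appendices

\section{Proof of Theorem~\ref{thm:optimal}}
\label{app:optimal}

The right side of \eqref{eq:HJ} is continuous in $t$ and locally Lipschitz in
$v$. Hence there is a unique solution on a maximal interval ending at $T$. Take
$\tau$ in this interval and any rates $\alpha$, and let $y$ solve
\eqref{eq:law} with $y(\tau)=e_k$. Since
$v_j-v_i=q_{ij}\rho_{ij}-[v_i-v_j]_+$, equations \eqref{eq:law} and
\eqref{eq:HJ} give, almost everywhere,
\[
\frac{\mathrm d}{\mathrm dt}(y^\top v)+y^\top F(x)
-\frac12\sum_{i\ne j}y_iq_{ij}\alpha_{ij}^2=-R,
\]
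where
\[
R=\sum_{i\ne j}y_i\Big(\frac{q_{ij}}2(\alpha_{ij}-\rho_{ij})^2
+\alpha_{ij}[v_i-v_j]_+\Big)\ge0 .
\]
Integration yields $P_k(\tau,\alpha)=v_k(\tau)-\int_\tau^TR\,\mathrm dt$. As
$R=0$ for $\alpha=\rho$, the maximum of $P_k(\tau,\cdot)$ is $v_k(\tau)$, and
$\rho$ attains it.

Taking $\alpha=0$ bounds this maximum from below, and discarding the revision
cost bounds it from above. Therefore
\begin{equation}\label{eq:vbound}
|v_k(\tau)|\le(T-t_0+1)\max_{i\in\mathbb S,\,\xi\in\Delta}|F_i(\xi)| .
\end{equation}
So $v$ does not blow up, and it exists on all of $[t_0,T]$.

If $\alpha$ maximizes $P_k(t_0,\cdot)$, then $R=0$ almost everywhere. Also
$y_k>0$ throughout, because $y_k(t_0)=1$ and
$\dot y_k\ge-y_k\sum_{j\in\mathbb S\setminus\{k\}}\alpha_{kj}$. Hence
$\alpha_{kj}=\rho_{kj}$ almost everywhere for all $j\ne k$. The last assertion
follows because \eqref{eq:FP} is \eqref{eq:law} with $y=x$ and $\alpha=\rho$.
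\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:convergence}}
\label{app:convergence}

The weights are bounded above on $\Delta$ and bounded away from zero near
$x^*$. So there are constants $Q,M>0$ and $r\in(0,\sqrt2]$, depending only on
$x^*$ and the weights, such that along every solution
\begin{equation}\label{eq:QM}
\max_{i\ne j}x_j^*q_{ij}\le Q,\qquad
\sum_{i\ne j}\frac{x_i}{q_{ij}}\le M\ \text{ when }d<r .
\end{equation}

\textit{Step 1: Decay of $E$.} By Proposition~\ref{prop:lyapunov} and
\eqref{eq:rho},
\[
0\le E=\sum_{i\ne j}x_ix_j^*(v_j-v_i)\le\sum_{i\ne j}x_ix_j^*q_{ij}\rho_{ij}.
\]
The Cauchy-Schwarz inequality, \eqref{eq:K}, and \eqref{eq:QM} give
\[
E^2\le K\sum_{i\ne j}x_i(x_j^*)^2q_{ij}\le QK .
\]
Thus $\dot E\le-E^2/(2Q)$ by \eqref{eq:dissipation}. If $E(t)>0$, then $E>0$ on
$[t_0,t]$, and the derivative of $1/E$ there is at least $1/(2Q)$. Hence, in
all cases,
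\begin{equation}\label{eq:Edecay}
E(t)\le\frac{2Q}{t-t_0},\quad t\in(t_0,T].
\end{equation}

\textit{Step 2: $E$ controls $d^2$.} We bound the speed by the dissipation, a
standard device (cf.\ \cite[Corollary~2.5]{Hofer}). When $d<r$, equation
\eqref{eq:FP} and the Cauchy-Schwarz inequality give
\[
\|\dot x\|\le\sqrt2\sum_{i\ne j}x_i\rho_{ij}\le\sqrt{2MK}.
\]
Let $\phi=\min\{d^2,r^2\}$ and $L=\max\{1/\epsilon,\,2\sqrt{M/\epsilon}\}$. The
function $\phi$ is Lipschitz, and $\dot\phi=0$ at almost every time with
$d\ge r$. So, by \eqref{eq:dissipation}, almost everywhere
\[
|\dot\phi|\le2d\sqrt{2MK}
\le2\sqrt{M/\epsilon}\,\big(\epsilon d^2+\tfrac12K\big)\le-L\dot E .
\]
Therefore $LE-\phi$ is nonincreasing. It is nonnegative at $T$ by
\eqref{eq:dissipation}, so $\phi\le LE$ on $[t_0,T]$. Since $d^2\le2$ and
$r^2\le2$,
\begin{equation}\label{eq:dE}
d^2\le\frac{2}{r^2}\,\phi\le\frac{2L}{r^2}\,E .
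\end{equation}
Together with \eqref{eq:Edecay}, this proves \eqref{eq:rate} with
$C=4LQ/r^2$. \hfill$\blacksquare$

\section{Proofs of Corollaries~\ref{cor:exponential} and~\ref{cor:models}}
\label{app:corollaries}

\textit{Corollary~\ref{cor:exponential}.} Let
$\omega=\max_iv_i-\min_iv_i$. Subtracting $\min_iv_i$ from every entry of $v$
does not change $E$, so $E\le\sqrt n\,d\,\omega$. In the middle term of
\eqref{eq:Edot}, keep only a pair with $v_j-v_i=\omega$. This gives
\[
-\dot E\ge\frac{m}{2\bar q}\,\omega^2+\epsilon d^2
\ge\sqrt{2\epsilon m/\bar q}\;d\,\omega\ge\lambda E .
\]
By \eqref{eq:Edecay} we have $E(t_0+1)\le2Q$, so
$E(t)\le2Qe^{-\lambda(t-t_0-1)}$ for $t_0+1\le t\le T$. Now apply
\eqref{eq:dE}. \hfill$\blacksquare$

\textit{Corollary~\ref{cor:models}.} Appendix~\ref{app:convergence} uses the
hypotheses of Theorem~\ref{thm:convergence} on the weights only through
\eqref{eq:QM}. We verify \eqref{eq:QM} with $r=\sqrt2$, so that $C=2LQ$. For
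the Smith model, take $Q=1$ and $M=n-1$. For the projection model, take $Q=1$
and $M=n(n-1)$.

For the replicator model, take $M=1$. To find $Q$, we use the classical entropy
function $H(x)=\sum_jx_j^*\ln(1/x_j)$ \cite{HS}. By \eqref{eq:replicator} and
Proposition~\ref{prop:lyapunov}, which needs no bound on the weights,
$\frac{\mathrm d}{\mathrm dt}H(x)=-E\le0$. Every term of $H$ is nonnegative, so
$1/x_j(t)\le e^{H(x_0)/x_j^*}$ whenever $x_j^*>0$. Thus \eqref{eq:QM} holds
with
\[
Q=\max_{j:\,x_j^*>0}x_j^*\,e^{H(x_0)/x_j^*},
\]
which depends only on $x^*$ and $x_0$. \hfill$\blacksquare$

\end{document}
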